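# Relaxation Methods in the Best Fixed Metric: The Exponent Is 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goffin proved that every consistent system of linear inequalities in $R^n$ has a fixed ellipsoidal metric in which the relaxation method halves the distance to the solution set in $O(n^2)$ steps. He conjectured that the best metric and the best relaxation parameter would give a rate corresponding to $O(n)$ steps. We determine the exponent for the worst starting point, when the metric, the order of the rows and the parameters are all free.

There is a system on which, in every metric, some starting point requires $\Omega(n^{3/2})$ steps, however the violated rows and the parameters in $[0,2]$ are chosen. A system of polynomial size gives the same bound up to a factor $\log n$. Conversely, in Goffin's metric a randomized choice of rows and parameters takes $O(n^{3/2}\sqrt{\log n})$ expected steps. If steps of any length and sign are allowed, and the iterates stay within $B$ times the initial distance, the worst case number of steps is $\Theta(n^{3/2}/B)$ for $2\le B\le c\sqrt n$.

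## 1. Introduction

A slow iteration for linear equations has two classical remedies: a change of variables, and overrelaxation. In favorable cases the second replaces the number of sweeps by its square root. Both remedies can be applied to the relaxation method for linear inequalities of Agmon [1] and Motzkin and Schoenberg [14]. This paper determines how much they can achieve together.

Overrelaxation alone does not make the method polynomial (Goffin [11]; see also Telgen [18]). A change of variables does. Goffin [10] used John's ellipsoid to show that every consistent system has a metric in which the maximal distance method converges at the rate $(1-n^{-2})^{1/2}$. The report ends with the conjecture that the optimal metric and the optimal parameter give a rate of the order of $(1-n^{-1})^{1/2}$. The ellipsoid method [12] and the rescaling algorithms [4, 9] can be read as ways of finding a good metric. Nesterov [15] combines ellipsoidal rounding with accelerated gradient steps, but each of his steps involves all the rows.

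The lower bounds of [11, 18] fix the metric before the system is chosen. So does the bound of Blanchard [5] for algorithms with little memory, in which an adversary also supplies the cuts. Here the system comes first. The metric is then chosen with full knowledge of it, and so is the entire sequence of rows and step lengths. Our main result is that $\Omega(n^{3/2})$ steps may still be needed to halve the distance. We know of no published superlinear bound in this setting.

The obstruction is visible in the cone
$$x_1\ge0,\ \dots,\ x_m\ge0,\qquad x_0-x_1-\dots-x_m\ge0,$$
with the usual metric and the starting point $(-1,0,\dots,0)$. Only the last row moves $x_0$, and it moves every other coordinate by the same amount. If the iterates are to stay bounded, most of these coordinates must be repaired whenever $x_0$ has advanced by a suitable multiple of $m^{-1/2}$. This costs about $m^{3/2}$ steps. A change of metric removes the difficulty from this particular cone. The task is to build one polyhedron which has such a cone in every metric.

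In Section 2 we define the halving times. In Section 3 we describe two kinds of tangent cones on which every path is slow.

In Section 4 we show how to attach any finite list of suitable cones to one polyhedron. Restricted invertibility then finds a slow one for each metric. In Section 5 the list is reduced to polynomial size, at the cost of a factor $\log n$.

In Sections 6 and 7 we give upper bounds in Goffin's metric. The first matches the lower bound exactly, for steps of arbitrary length and sign. The second uses only relaxation steps and loses a factor $\sqrt{\log n}$. Section 8 collects the results.

Throughout, $c$ and $C$ denote positive absolute constants, and $n$ is sufficiently large.

## 2. Relaxation steps, paths and halving times

Write a finite consistent system, with no zero row, as
$$\varphi_i(x)=b_i-(a^i,x)\ge0,\qquad i\in M,$$
and let $P$ be its solution set. A *metric* is an inner product $\langle x,y\rangle=x^tH^{-1}y$, with $H$ symmetric and positive definite. Norms, balls and gradients refer to this inner product, so $\nabla\varphi_i=-Ha^i$. Vectors of coefficients carry the usual norms. Put
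$$f(x)=\max_{i\in M}\frac{-\varphi_i(x)}{|\nabla\varphi_i|},\qquad g(x)=\operatorname{dist}(x,P).$$
In every metric $f\le g$.

**Theorem 2.1** (Goffin [10, Theorem 7.3]). *Every consistent system has a metric in which $g(x)\le nf(x)$ for all $x\notin P$.*

**Definition 2.2.** A *step on row $i$* replaces $x$ by $x+s\nabla\varphi_i$, where $s$ is any real number. It is a *relaxation step* if $\varphi_i(x)<0$ and
$$s=-\rho\,\varphi_i(x)/|\nabla\varphi_i|^2,\qquad 0\le\rho\le2 .$$
Let $x^0\notin P$, $d=g(x^0)$ and $B\ge2$. A *$B$-path* is a finite sequence of steps from $x^0$ such that:

1. every iterate lies in the closed ball with center $x^0$ and radius $Bd$;
2. every row used is violated at some point of this ball.

A sequence of steps is *halving* if its last point satisfies $g\le d/2$.

A relaxation step does not increase the distance to any point of $P$. Hence every sequence of relaxation steps is a 2-path. Paths are more general: for example, they may undo earlier steps, as Hildreth's method [13] does.

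**Definition 2.3.** Let
$$R(n)=\sup_{\text{systems in }R^n}\ \inf_{H}\ \sup_{x^0\notin P}\ \big(\text{least length of a halving sequence of relaxation steps}\big).$$
Define $R_B(n)$ in the same way with $B$-paths. Thus $R(n)\ge R_2(n)$.

## 3. Two kinds of slow cones

In this section $2\le B\le\sqrt n$. The starting points constructed do not depend on $B$.

Let $p\in P$, and let $u_0,\dots,u_m$ be the gradients of all the rows active at $p$. Choose $\gamma_j\ge0$ with $e=\sum\gamma_ju_j\ne0$, and start at
$$x^0=p-\alpha e,\qquad\alpha>0 .$$
Since $P\subset\{x:\langle e,x-p\rangle\ge0\}$, we have $d=\alpha|e|$. Take $\alpha$ so small that the other rows hold throughout the ball of radius $\sqrt n\,d$ about $x^0$.

The iterates of a $B$-path are then of the form $x^0+\alpha y$, with $y=\sum\tau_ju_j$. The vector $\tau$ starts at zero, and each step changes one of its coordinates. Measuring the distance to the halfspace above gives
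$$|y|\le B|e|\ \text{ at every iterate},\qquad \langle e,y\rangle\ge\tfrac12|e|^2\ \text{ at the end of a halving path}.\tag{3.1}$$

**Lemma 3.1** (thin cones). *Suppose that the active gradients at $p$ are linearly independent, and that*
$$\Big|\sum\gamma_ju_j\Big|\le\nu\sum\gamma_j|u_j|$$
*for some nonzero $\gamma\ge0$. Then there is a starting point from which every halving $B$-path has at least $1/(4B\nu)$ steps.*

*Proof.* Let $e$ be the point of least norm in the convex hull of the vectors $u_j/|u_j|$. Then $0<|e|\le\nu$. Each vector which has positive weight in $e$ satisfies $\langle e,u_j/|u_j|\rangle=|e|^2$. By linear independence we may move $p$ slightly so that exactly these rows remain active.

Apply (3.1). One step moves $y$ by at most $2B|e|$, and so changes $\langle e,y\rangle$ by at most $2B|e|^3$. At least $1/(4B|e|)$ steps are needed. QED

Lemma 3.1 will dispose of the badly conditioned metrics. For the others we generalize the example in the introduction.

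**Definition 3.2.** A family $u_0,\dots,u_m$ is *$(k,\sigma)$-stiff* if there are $\gamma_1,\dots,\gamma_m\ge0$ such that:

1. $e=u_0+\sum_{j\ge1}\gamma_ju_j$ is nonzero and orthogonal to $u_1,\dots,u_m$;
2. at least $k$ of the $\gamma_j$ are at least $1/2$;
3. $|\sum_{j\ge1}z_ju_j|\ge\sigma|e|\,\|z\|_2$ for all $z\in R^m$.

A family $u'_0,\dots,u'_m$, possibly in another Euclidean space, is *$\delta$-close* to it if, for all $\tau$,
$$(1-\delta)\Big|\sum\tau_ju_j\Big|^2\le\Big|\sum\tau_ju'_j\Big|^2\le(1+\delta)\Big|\sum\tau_ju_j\Big|^2 .$$

**Lemma 3.3** (stiff cones). *Suppose that the active gradients $u'_0,\dots,u'_m$ at $p$ are $\delta$-close to a $(k,\sigma)$-stiff family, with $\delta\le1/(20\sqrt n)$. Then there is a starting point from which every halving $B$-path has at least*
$$\frac{3k}{4}\left\lfloor\frac{\sigma\sqrt k}{96B}\right\rfloor$$
*steps.*

*Proof.* Apply (3.1) with $e'=u'_0+\sum\gamma_ju'_j$ and $y'=\sum\tau_ju'_j$. Let $e$ and $y$ be the corresponding combinations of the stiff family. Closeness gives $|y|\le2B|e|$. Write
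$$y=\tau_0e+\sum_{j\ge1}z_ju_j,\qquad z_j=\tau_j-\gamma_j\tau_0 .$$
The two terms are orthogonal, so $\|z\|_2\le2B/\sigma$ at every iterate. Put $h=8B/(\sigma\sqrt k)$. Then
$$\text{the vectors }z\text{ at any two iterates differ by at most }h\sqrt k/2.\tag{3.2}$$

Closeness also gives $|\langle e',y'\rangle-\langle e,y\rangle|\le\delta|e||y|$. At the end of the path, therefore,
$$\tau_0=\frac{\langle e,y\rangle}{|e|^2}\ge\frac{1-\delta}{2}-2\delta B\ge\frac14 .$$

A step which changes $\tau_0$ by $\Delta$ moves $z$ by at least $|\Delta|\sqrt k/2$. By (3.2), $|\Delta|\le h$.

Cut the path into consecutive stretches, ending each as soon as $\tau_0$ has gained at least $2h$ within it. Every stretch, including a final incomplete one, gains less than $3h$. Hence there are at least $\lfloor1/(12h)\rfloor$ complete stretches.

If $\gamma_j\ge1/2$ and row $j$ is not used during a complete stretch, then $z_j$ falls by at least $h$ over that stretch. By (3.2) there are at most $k/4$ such rows. So each complete stretch contains at least $3k/4$ steps. QED

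## 4. A system which is slow in every metric

Let $N=\lfloor(n+1)/3\rfloor$ and $\varepsilon=N^{-10}$. We use the variables
$$(x_j,s_j,t_j),\quad j=1,\dots,N,\qquad\text{where } x_N=1-x_1-\dots-x_{N-1}.$$
There are $3N-1$ independent variables. Any remaining coordinates of $R^n$ will not occur in the inequalities.

For $0\le\theta\le1$, let $p(i,\theta)$ be the point with $(x_i,s_i,t_i)=(1,\theta,\theta^2)$ and all other variables zero. These points form *arc $i$*. A *pattern at $i$* is a list of at most $N$ affine functions which are nonnegative on all arcs, vanish on arc $i$, and have linearly independent linear parts.

**Construction 4.1.** Take any list of $Z\ge2$ patterns. If the $q$-th is a pattern at $i$, put $\theta=q/Z$ and
$$p_q=p(i,\theta),\qquad h_q=1-x_i+t_i-2\theta s_i+\theta^2x_i .$$
The system consists of the inequalities
$$\varphi+\varepsilon h_q\ge0\qquad(\varphi\text{ in the }q\text{-th pattern},\ q=1,\dots,Z).$$

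**Lemma 4.2.** *The solution set has an interior and contains every $p_q$. The rows active at $p_q$ are exactly those of the $q$-th pattern, and their gradients are linearly independent.*

*Proof.* The function $h_q$ equals $(\theta'-\theta)^2$ at $p(i,\theta')$, and equals 1 on the other arcs. Thus every row vanishes at its own point $p_q$ and is positive at the other $Z-1$ points. The average of the $Z$ points satisfies all rows strictly.

Suppose that $\sum\tau_j(\varphi_j+\varepsilon h_q)$ has zero gradient. It vanishes at $p_q$, and hence everywhere. Evaluating it at another point of arc $i$ gives $\sum\tau_j=0$. Then $\sum\tau_j\varphi_j=0$, so $\tau=0$. QED

Now let a metric be given. Multiplying $H$ by a scalar does not change the paths. We may therefore assume that the largest of the norms $|\nabla x_j|,|\nabla s_j|,|\nabla t_j|$ equals 1. Then $|\nabla h_q|\le4$.

Let $K$ be the Gram matrix of $\nabla x_1,\dots,\nabla x_{N-1}$. Call the metric *regular* if $\lambda_{\min}(K)\ge N^{-10}$.

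The *basic patterns* are the following:

- for each $i$, the pattern $(x_j)_{j\ne i}$ at $i$;
- for each $j$, the patterns $(s_j,\,x_j-s_j)$ and $(t_j,\,x_j-t_j)$, placed at some $i\ne j$.

**Lemma 4.3.** *Suppose that the list contains the basic patterns and that the metric is not regular. Then, from some starting point, every halving $B$-path with $2\le B\le\sqrt n$ has at least $N^2/(8B)$ steps.*

*Proof.* We verify the hypothesis of Lemma 3.1 with $\nu=2N^{-2}$.

Suppose first that $|\nabla x_j|\le N^{-2}$ for all $j$. Some variable $w\in\{s_j,t_j\}$ then has $|\nabla w|=1$. The two rows coming from $(w,x_j-w)$ have gradients whose sum has norm at most $N^{-2}+8\varepsilon$. The first gradient has norm at least $1-4\varepsilon$. This suffices.

Otherwise $|\nabla x_l|>N^{-2}$ for some $l$. There is a unit vector $z\in R^{N-1}$ with $|\sum z_j\nabla x_j|<N^{-5}$. Put $z_N=0$, so that $\max z_j-\min z_j\ge N^{-1/2}$. Since $\sum_{j\le N}\nabla x_j=0$, shifting and scaling $z$ gives numbers $\gamma_j$ with
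$$\min\gamma_j=0,\qquad\max\gamma_j=1,\qquad\Big|\sum\gamma_j\nabla x_j\Big|\le N^{-9/2}.$$
Replacing every $\gamma_j$ by $1-\gamma_j$ if necessary, we have $\gamma_l\ge1/2$. Choose $i$ with $\gamma_i=0$. The gradients $u_j$ of the rows coming from $(x_j)_{j\ne i}$ satisfy
$$\Big|\sum\gamma_ju_j\Big|\le N^{-9/2}+4N\varepsilon,\qquad\sum\gamma_j|u_j|\ge\tfrac12(N^{-2}-4\varepsilon).$$
The ratio is at most $2N^{-2}$. QED

For regular metrics we use one more kind of pattern.

**Definition 4.4.** Let $i\notin J\subset\{1,\dots,N\}$. Let $\omega\in[0,1]^N$ satisfy $\omega_i=0$, and $\omega_{i'}=1$ for some $i'\notin J$. The *comb* $(i,J,\omega)$ is the following pattern at $i$:
$$\varphi_0=\sum_{j=1}^N\omega_jx_j,\qquad\varphi_j=x_j\quad(j\in J).$$

**Lemma 4.5.** *Let the metric be regular, and let $(i,J,\omega)$ be a comb. Suppose that the list contains a comb $(i,J,\omega')$ with $\|\omega-\omega'\|_\infty\le\varepsilon$. Then the gradients $u'_j$ of the corresponding rows of the system are $60N^{-4}$-close to the gradients $u_j$ of the comb $(i,J,\omega)$.*

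*Proof.* Write $\sum\tau_j\varphi_j=\sum_{j\le N}z_jx_j$. Then $z_i=0$, $z_{i'}=\tau_0$, and $z_j=\tau_j+\omega_j\tau_0$ for $j\in J$. Hence
$$\|\tau\|_\infty\le2\|z\|_\infty\le4\max_j|z_j-z_N| .$$
By regularity,
$$\Big|\sum\tau_ju_j\Big|=\Big|\sum_{j<N}(z_j-z_N)\nabla x_j\Big|\ge\tfrac14N^{-5}\|\tau\|_\infty .$$
On the other hand,
$$\Big|\sum\tau_j(u'_j-u_j)\Big|\le(N\varepsilon+4N\varepsilon)\|\tau\|_\infty\le20N^{-4}\Big|\sum\tau_ju_j\Big| .$$
Squaring gives the assertion. QED

We need the restricted invertibility theorem of Bourgain and Tzafriri [7], in the following special case of the version of Spielman and Srivastava [17].

> If $\Pi$ is an orthogonal projection of rank $r$ in $R^m$, there is a set $J$ of at least $\lfloor r/4\rfloor$ indices such that $\|\Pi z\|_2^2\ge\frac{r}{4m}\|z\|_2^2$ for every $z$ supported on $J$.

**Lemma 4.6.** *In every metric, the gradients of some comb are $(\lfloor(N-2)/16\rfloor,\ 1/4)$-stiff.*

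*Proof.* Let $W$ be the span of the $\nabla x_j$, and let $v_k$ be the orthogonal projection of $p(k,0)$ on $W$. Then
$$\langle\nabla x_j,v_k-v_l\rangle=\delta_{jk}-\delta_{jl}.\tag{4.1}$$
Choose $i,i'$ to maximize $D=|v_{i'}-v_i|$. Put $e=(v_{i'}-v_i)/D^2$, so that $|e|=1/D$.

Since $e\in W$, we can write $e=\sum\psi_j\nabla x_j$ with $\psi_i=0$. By (4.1),
$$\psi_k=\langle e,v_k-v_i\rangle,\qquad1-\psi_k=\langle e,v_{i'}-v_k\rangle .$$
Both numbers are at most 1, by the choice of $D$. Thus $\psi_k\in[0,1]$, and $\psi_{i'}=1$. Interchanging $i$ and $i'$ replaces $\psi_k$ by $1-\psi_k$. We may therefore assume that
$$J_0=\{k\ne i,i':\psi_k\ge1/2\}$$
has $m\ge(N-2)/2$ elements. By (4.1), $e$ is orthogonal to $\nabla x_j$ for every $j\in J_0$.

Let $K_0$ be the Gram matrix of $(\nabla x_j)_{j\in J_0}$. The vectors $v_k-v_i$, $k\in J_0$, are biorthogonal to this family and have norm at most $D$. Their projections on its span form the dual basis, whose Gram matrix is $K_0^{-1}$. Hence $\operatorname{Tr}K_0^{-1}\le mD^2$.

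At least half of the eigenvalues of $K_0$ are therefore at least $1/(2D^2)$. In other words,
$$K_0\succeq\tfrac12|e|^2\,\Pi$$
for an orthogonal projection $\Pi$ of rank at least $m/2$. Restricted invertibility gives $J\subset J_0$, with $|J|\ge\lfloor(N-2)/16\rfloor$, such that
$$\Big|\sum_{j\in J}z_j\nabla x_j\Big|^2\ge\tfrac1{16}|e|^2\|z\|_2^2\qquad\text{for all }z .$$

Put $\omega_j=\psi_j-1/2$ for $j\in J$, and $\omega_j=\psi_j$ otherwise. Then $(i,J,\omega)$ is a comb, and $e=\nabla\varphi_0+\frac12\sum_{j\in J}\nabla x_j$. Definition 3.2 holds with every $\gamma_j=1/2$. QED

**Theorem 4.7.** *There is a strictly feasible system in $R^n$, with $\exp(O(n\log n))$ rows, which has the following property. In every metric there is a starting point from which every halving $B$-path, $2\le B\le c\sqrt n$, has at least $cn^{3/2}/B$ steps.*

*Proof.* Apply Construction 4.1 to the basic patterns together with all combs whose $\omega_j$ are integer multiples of $\varepsilon$.

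If the metric is not regular, use Lemma 4.3. If it is regular, take the comb of Lemma 4.6 and round its coefficients to the nearest multiples of $\varepsilon$. The values 0 and 1 are preserved, so the result is in the list. Lemmas 4.2, 4.5 and 3.3 now give at least
$$\tfrac{3k}4\big\lfloor\sqrt k/(384B)\big\rfloor$$
steps, where $k=\lfloor(N-2)/16\rfloor$. QED

## 5. Systems of polynomial size

The comb of Lemma 4.6 depends on the metric through about $N$ real numbers. We now show that a short list of combs with coefficients 0 and 1 does almost as well.

Let $\mathcal K$ be the set of symmetric matrices $A$ of order $N-1$ whose entries are multiples of $N^{-15}$ in $[-1,1]$, and which satisfy $\lambda_{\min}(A)\ge N^{-11}$. Write $A_I$ for a principal submatrix. Put
$$Q=\lceil13\log_2N\rceil,\qquad L=320\,Q\ln N .$$

We use the following case of the matrix Chernoff inequality (Tropp [19, Theorem 1.1]).

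> Let finitely many independent positive semidefinite random matrices of order at most $N$ have norms at most $b$, and let their sum have expectation equal to the identity. Then the smallest eigenvalue of the sum is at most $1/2$ with probability at most $Ne^{-1/(8b)}$.

Its application below is the usual argument for ridge leverage sampling; see [2].

**Lemma 5.1.** *There is a family $\mathcal F$ of at most $N^3Q$ subsets of $\{1,\dots,N-1\}$, each of size at least $(N-1)/2$, such that every $A\in\mathcal K$ has some $I\in\mathcal F$ with*
$$\|(A_I)^{-1}\|\le L\max_{j\in I}\big((A_I)^{-1}\big)_{jj}.\tag{5.1}$$

*Proof.* Form a random chain $\{1,\dots,N-1\}=I_0\supset I_1\supset\dots\supset I_Q$. At each stage, delete every remaining index independently with probability $\pi=1/(10Q)$. By Markov's inequality, $|I_Q|\ge(N-1)/2$ with probability at least $4/5$.

Fix $A\in\mathcal K$. For nonempty $I_q$, let $G_q=(A_{I_q})^{-1}$, and let $D_q$ be its largest diagonal entry. Then $N^{-1}\le D_q\le N^{11}$.

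Condition on $I_q$, and write $G_q$ as the Gram matrix of vectors $z_j\in R^{|I_q|}$. By the Schur complement formula, $G_{q+1}$ is the Gram matrix of the surviving $z_j$ after projection on the orthogonal complement of the deleted ones. Put
$$S=\sum_{j\in I_q}z_jz_j^t,\qquad\Lambda=\frac{16D_q\ln N}{\pi}.$$
The matrix $\pi^{-1}\sum_{j\text{ deleted}}z_jz_j^t+\Lambda\,\mathrm{Id}$ has expectation $S+\Lambda\,\mathrm{Id}$. Multiply it on both sides by $(S+\Lambda\,\mathrm{Id})^{-1/2}$, and divide the constant term into many equal pieces. All summands then have norm at most $D_q/(\pi\Lambda)=1/(16\ln N)$. So, with probability at least $1-1/N$,
$$\pi^{-1}\sum_{j\text{ deleted}}z_jz_j^t+\Lambda\,\mathrm{Id}\succeq\tfrac12(S+\Lambda\,\mathrm{Id}).$$
For $y$ orthogonal to the deleted vectors, this says that $y^tSy\le\Lambda\|y\|_2^2$. Consequently
$$\|G_{q+1}\|\le\Lambda=LD_q/2 .$$

With probability at least $4/5-Q/N\ge1/2$, the set $I_Q$ is large and this estimate holds at every stage. Since $2^Q>N^{12}$, some stage has $D_{q+1}\ge D_q/2$. The set $I_{q+1}$ then satisfies (5.1).

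Take $N^3$ independent chains. They all fail for a given $A$ with probability at most $2^{-N^3}$, while $|\mathcal K|=\exp(O(N^2\log N))$. Some choice of chains therefore works for every $A$. Let $\mathcal F$ consist of their members $I_1,\dots,I_Q$ of size at least $(N-1)/2$. QED

**Theorem 5.2.** *There is a strictly feasible system in $R^n$, with $O(n^5\log n)$ rows and integer data of absolute value $n^{O(1)}$, which has the following property. In every metric there is a starting point from which every halving $B$-path, $2\le B\le c\sqrt n/\log n$, has at least $cn^{3/2}/(B\log n)$ steps.*

*Proof.* Take the basic patterns and, for each $I\in\mathcal F$ and $i\in I$, the comb
$$\varphi_0=\sum_{j\notin I}x_j=1-\sum_{j\in I}x_j,\qquad\varphi_j=x_j\quad(j\in I\setminus\{i\}).$$
Apply Construction 4.1 and multiply every row by $Z^2N^{10}$. The system has the stated size. By Lemma 4.3, only regular metrics need to be considered.

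Round the entries of $K$ to obtain $A\in\mathcal K$ with $\|A-K\|\le N^{-14}$. Take $I$ from Lemma 5.1, put $G=(A_I)^{-1}$, and choose $i\in I$ to maximize $G_{ii}$. Let $(w_j)_{j\in I}$ be vectors with Gram matrix $A_I$. Put
$$u_0=-\sum_{j\in I}w_j,\qquad u_j=w_j,\qquad\gamma_j=1-G_{ij}/G_{ii}\qquad(j\in I\setminus\{i\}).$$
We check Definition 3.2. Since $G$ is positive definite and $G_{ii}$ is maximal, every $\gamma_j$ is nonnegative.

1. The vector $e=u_0+\sum\gamma_ju_j=-G_{ii}^{-1}\sum_{j\in I}G_{ij}w_j$ is orthogonal to $w_j$ for $j\ne i$, and $|e|^2=1/G_{ii}$.
2. We have $\sum_jG_{ij}^2\le\|G\|G_{ii}\le LG_{ii}^2$. So at most $4L$ indices of $I$, counting $i$, have $G_{ij}/G_{ii}>1/2$. At least $N/3$ of the $\gamma_j$ are therefore at least $1/2$.
3. We have $\lambda_{\min}(A_I)=1/\|G\|\ge|e|^2/L$.

The family is thus $(\lceil N/3\rceil,L^{-1/2})$-stiff.

The gradients of the comb are the same linear combinations of vectors whose Gram matrix is $K_I$. They are $2N^{-4}$-close to the stiff family, because $\lambda_{\min}(A)\ge N^{-10}/2$. By Lemma 4.5, the gradients of the actual rows are $N^{-3}$-close to it. Apply Lemma 3.3, noting that $L=O(\log^2n)$. QED

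## 6. Short paths

The bound of Theorem 4.7 is attained by reordering small steps. The tool is a theorem of Banaszczyk [3].

> For vectors $w_1,\dots,w_m$ in the unit ball of $R^n$ there are signs such that every signed partial sum has norm at most $E=C_0(\sqrt n+\sqrt{\ln m})$, where $C_0$ is an absolute constant.

If $\sum w_j=0$, it follows that some ordering has all its unsigned partial sums of norm at most $E$. This is Chobanyan's transference argument [8]. Take an ordering which minimizes the largest norm $S$ of a partial sum, and choose signs for it. List the positive terms in order, and then the negative terms in reverse order. The new partial sums have norm at most $(S+E)/2$, so $S\le E$.

**Theorem 6.1.** *In the metric of Theorem 2.1, let $x^0\notin P$ and $2\le B\le\sqrt n$. Then some $B$-path with at most $Cn^{3/2}/B$ steps ends at the projection $p$ of $x^0$ on $P$.*

*Proof.* Let $w_i$ be the unit outer normals of the rows active at $p$. Take a basic optimal solution of
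$$\min\Big\{\sum\lambda_i:\ \sum\lambda_iw_i=x^0-p,\ \lambda\ge0\Big\}.$$
It has at most $n$ nonzero entries. By duality there is a vector $y$ with $\langle w_i,y\rangle\le1$ for these rows and $\langle x^0-p,y\rangle=\sum\lambda_i$. For small $\alpha>0$,
$$\frac{\alpha}{d}\sum\lambda_i\le g(p+\alpha y)\le nf(p+\alpha y)\le n\alpha .$$
Hence $\sum\lambda_i\le nd$.

Put $h=Bd/(8C_0\sqrt n)$, and cut each $\lambda_iw_i$ into $\lceil\lambda_i/h\rceil$ equal pieces. The number of pieces is
$$m\le n+8C_0n^{3/2}/B,$$
so $\ln m\le n$. Subtracting the mean piece from each gives vectors of norm at most $2h$ and sum zero. Order them as above, and subtract the original pieces from $x^0$ in that order.

Every iterate lies within $4C_0h\sqrt n=Bd/2$ of the segment $[x^0,p]$, and hence within $Bd$ of $x^0$. Each row used is active at $p$, an interior point of the ball, and so is violated somewhere in the ball. QED

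## 7. A randomized relaxation method

The path of Theorem 6.1 uses knowledge of $p$, and its steps need not be relaxation steps. Both defects can be removed at the cost of a factor $\sqrt{\log n}$.

Choose coordinates in which $H$ is the identity, and normalize the $a^i$ to unit length. Assume that $g\le\kappa f$ outside $P$, where $\kappa\ge1$ is known.

The rows will be selected by an auxiliary particle which moves in a shrinking level set of $f$. Its reflection rule is adapted from the bouncy particle sampler [16, 6]. Up to a small offset, the relaxation iterate $z$ is the point which the particle would reach at the final time if it were not reflected again.

**Algorithm 7.1: one phase, starting from $z\notin P$.**

1. Put $F=f(z)$, $A=96n\ln(68\kappa)$, $T=\lceil(5\kappa A)^2\rceil$, and
$$\beta=A/F,\qquad\delta=F/(3T),\qquad\eta=F/24,\qquad\ell_t=F-\delta t .$$
2. Draw $\xi,\zeta$ independently and uniformly from the ball of radius $\eta$ about the origin. Put $x_0=z+\xi$ and $v_0=\zeta/T$.
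3. For $t=1,\dots,T$:
   - Put $x_t=x_{t-1}+v_{t-1}$.
   - If $f(x_t)>\ell_t$, let $(a,b)$ be the first row attaining $f(x_t)$, and put $r_t=(a,v_{t-1})+\delta$. Otherwise put $r_t=0$.
   - With probability $1-\exp(-\beta r_t^+)$, *reflect*: put $v_t=v_{t-1}-2r_ta$ and $z\leftarrow z-2(T-t)r_ta$. Otherwise put $v_t=v_{t-1}$.

In the next two lemmas, $p$ is the projection on $P$ of the initial $z$, $d$ is their distance, and $D=9d/8$. Note that $F\le d$ and $D\le2\kappa F$.

**Lemma 7.2.** *Every change of $z$ is a relaxation step. At all times $|x_t-p|\le D$ and $|v_t|\le2D/T$. The expected number of reflections is at most $3\sqrt A\,d/F$.*

*Proof.* By induction,
$$z=x_t+(T-t)v_t-\xi-\zeta.\tag{7.1}$$
Just before a reflection, therefore,
$$(a,z)-b\ge f(x_t)+(T-t)(r_t-\delta)-2\eta>(T-t)r_t+\tfrac23F-2\eta>(T-t)r_t .$$
So the row is violated, and the relaxation parameter lies in $[0,2)$.

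Put $y_t=x_t+(2T-t)v_t$. This point changes only at reflections, where it moves by $-2\theta a$ with $\theta=(2T-t)r_t$. The same calculation gives $(a,y-p)\ge(a,y)-b>\theta+F/3$ just before the move. Hence $|y-p|^2$ falls by at least $4\theta F/3\ge TFr_t$.

Initially $x_0$ and $y_0$ are within $d+3\eta\le D$ of $p$. Each $x_t$ is a convex combination of $x_{t-1}$ and $y_{t-1}$. Both sequences thus stay within $D$ of $p$, and $|v_t|\le2D/T$. Moreover,
$$\sum_{\text{reflections}}r_t\le\frac{D^2}{TF}.$$

For any $r>0$, at most $D^2/(TFr)$ reflections have $r_t>r$. The expected number with $r_t\le r$ is at most $T\beta r$. Taking $r=D/(T\sqrt A)$ bounds the total by $2\sqrt A\,D/F$. QED

**Lemma 7.3.** *The phase ends with $f(z)\le5F/6$, except with probability at most $1/(1000\kappa^2)$.*

*Proof.* Put $U_t(x)=(f(x)-\ell_t)^+$, and let $m_t$ be the density of $(x_t,v_t)$. By Lemma 7.2 it vanishes outside
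$$\Omega=\{|x-p|\le D,\ |v|\le2D/T\}.$$
Let $V$ be the volume of the initial support. We claim that
$$m_t(x,v)\le C_te^{-\beta U_t(x)},\qquad C_t=V^{-1}\exp\big(\beta\eta+t(5\kappa A/T)^2\big).\tag{7.2}$$
This holds at $t=0$, because $U_0(x_0)\le\eta$.

Let $r=r(x,v)$ be the number computed in step 3 at time $t$, for position $x$ and incoming velocity $v$. Then
$$U_{t-1}(x-v)\ge U_t(x)-r .$$
Indeed, if $f(x)>\ell_t$ this follows by evaluating the selected row at $x-v$. Otherwise the right side is zero.

The map $(x,v)\mapsto(x+v,v)$ preserves volume. So, by induction, the density after the move and before the reflection is at most $C_{t-1}e^{-\beta U_t(x)}e^{\beta r}$.

For fixed $x$, the reflection of $v$ is a volume preserving involution which changes $r$ to $-r$. There are two cases.

- If $r\ge0$, no mass arrives at $v$ and the fraction $e^{-\beta r}$ remains. The factor $e^{\beta r}$ becomes 1.
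- If $r<0$, no mass leaves, and mass arrives from the reflected velocity. The factor becomes
$$e^{\beta r}+e^{-\beta r}(1-e^{\beta r})=2\cosh(\beta r)-1\le e^{\beta^2r^2}.$$

On $\Omega$ we have $\beta|r|\le\beta(2D/T+\delta)\le5\kappa A/T$. This proves (7.2).

Now $\operatorname{Vol}\Omega/V=(2D^2/\eta^2)^n\le(68\kappa)^{2n}$, and $\beta\eta=4n\ln(68\kappa)$. Integrating (7.2) gives
$$\Pr\{U_T(x_T)>2\eta\}\le(68\kappa)^{2n}e^{1-\beta\eta}\le\frac1{1000\kappa^2}.$$
Outside this event, (7.1) gives $f(z)\le\ell_T+4\eta=5F/6$. QED

Only a few of the $T$ times have to be inspected.

**Lemma 7.4.** *The next reflection, or the fact that there is none, can be sampled exactly with $O(\log T)$ expected computations of a most violated row.*

*Proof.* Continue the present straight motion up to time $T$. Along it, $r_t$ is a subgradient of the convex function $t\mapsto U_t(x_t)$. The probabilities $q_t=1-\exp(-\beta r_t^+)$ are therefore nondecreasing. We must find the first success among independent trials with these probabilities.

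Pad on the left with zero probabilities so that the number of trials is a power of two. To process an interval $I$, compute $q$ at its right end.

- If $|I|q\le1$, mark each $t\in I$ independently with probability $1/|I|$. Accept a marked $t$ with probability $|I|q_t$, and return the first one accepted. This costs at most two computations in expectation.
- Otherwise split $I$. Process its left half and, if there is no success, its right half.

Once an interval has been split, every later interval of the same length contains a success with probability at least $1-1/e$. Hence the expected number of intervals split at each of the $O(\log T)$ levels is bounded. QED

**Theorem 7.5.** *Suppose that $g\le\kappa f$ outside $P$. From any starting point outside $P$, repeated phases of Algorithm 7.1 halve the distance to $P$ in an expected number of relaxation steps at most*
$$C\kappa\sqrt{n\ln(2\kappa)} .$$
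*The expected number of computations of a most violated row is at most $O(\log(n\kappa))$ times this bound.*

*Proof.* Let $d_0$ be the initial distance. It is never exceeded. Call a phase a failure if the conclusion of Lemma 7.3 does not hold. An *attempt* is a run of phases which ends at the first failure, or as soon as $g\le d_0/2$.

Within an attempt, successive values of $F$ fall by at least the factor $5/6$, and they lie in $(d_0/(2\kappa),d_0]$. Hence $\sum d_0/F\le12\kappa$, and in particular there are at most $12\kappa$ phases.

By Lemma 7.2, an attempt takes at most $36\kappa\sqrt A$ expected steps. By Lemma 7.3, it fails with probability less than $1/2$. Both bounds hold conditionally on the past, so the expected total is at most $72\kappa\sqrt A$. The last assertion follows from Lemma 7.4. QED

## 8. The best possible rate in a fixed metric

**Theorem 8.1.** *For all sufficiently large $n$,*
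$$cn^{3/2}\le R(n)\le Cn^{3/2}\sqrt{\log n},$$
*and, for $2\le B\le c\sqrt n$,*
$$cn^{3/2}/B\le R_B(n)\le Cn^{3/2}/B .$$

*Proof.* The lower bounds follow from Theorem 4.7 and $R(n)\ge R_2(n)$. For the upper bounds, use the metric of Theorem 2.1, and apply Theorem 7.5 with $\kappa=n$, and Theorem 6.1. QED

**Corollary 8.2.** *Consider the system of Theorem 4.7, any fixed metric, and any rule for choosing violated rows and relaxation parameters in $[0,2]$. Suppose that, for some $0<a<n$, the iterates satisfy*
$$g(x^q)\le\Gamma\,(1-a/n)^q\,g(x^0)$$
*for all starting points and all $q$. Then $\Gamma\ge\frac12\exp(ca\sqrt n)$.*

*Proof.* From the starting point of Theorem 4.7, we have $g(x^q)>g(x^0)/2$ for some $q\ge cn^{3/2}$. Now use $(1-a/n)^q\le e^{-aq/n}$. QED

## 9. Conclusions

The rate conjectured in [10] cannot hold as an estimate for all starting points with a polynomial leading factor. No selection rule or schedule of parameters in $[0,2]$ changes this. The best exponent is $3/2$, and Goffin's metric already attains it. For paths with arbitrary step lengths, $O(n)$ steps can be guaranteed exactly when the iterates may travel on the order of $\sqrt n$ times the initial distance.

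The results have three limitations. A factor $\sqrt{\log n}$ separates the bounds for $R(n)$, and a further factor $\log n$ is lost for systems of polynomial size. The lower bounds concern the time to halve the distance from the worst starting point, and say nothing about the limiting rate of an individual trajectory. Finally, Algorithm 7.1 selects its rows at an auxiliary point, so its upper bound is not a statement about the classical maximal distance rule.
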